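# Nearly efficient 1-D projections for log-concave network tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Cao showed that in the Gaussian tomography model one linear projection per link is as efficient as maximum likelihood, and they left the non-Gaussian design problem open. We give a nearly efficient design of linear size for multicast trees of bounded degree. We assume that the link delays are log-concave, with bounded standardized Fisher information and locally comparable scales. We also assume that the scores have bounded kurtosis and are uniformly detected by finitely many cumulants of order at least two. Then, for every $\varepsilon>0$, a bounded number of explicit projections per link has asymptotic efficiency at least $1-\varepsilon$ for all parameters simultaneously, whatever the size and depth of the tree. In the same class of models, the efficiency of all pairs of measurements together can tend to zero. We also prove a converse. For every non-Gaussian log-concave law with finite Fisher information for location and scale, there are heterogeneous star networks on which estimating equations built from polynomially many projections cannot approach full efficiency.

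## 1. Introduction

The delays on the internal links of a large network usually have to be inferred from measurements taken at its edge. This problem and the related one of estimating traffic demands [5, 18] share the model

$$\mathbf Y=A\mathbf X. \tag{1}$$

Here $A$ is a known $J\times I$ routing matrix, the $I$ components of $\mathbf X$ are independent, and their distributions are to be estimated from independent copies of $\mathbf Y$.

The likelihood of (1) is a high-dimensional integral, so simpler summaries of the data are attractive. Liang and Yu [13] used the distributions of all pairs $(Y_j,Y_{j'})$. Chen and Cao [6] used the distributions of one-dimensional (1D) projections $\beta_k^T\mathbf Y$. For Gaussian components they proved that $I$ projections, chosen by a maximum correlation rule, are fully efficient. For non-Gaussian delays they gave simulations, in which the pairs did slightly better, and they posed the design of projections as an open problem.

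Estimators based on the whole joint characteristic function can be efficient [4, 7], but they use a continuum of directions. Finite Cramér–Wold theorems such as [9] concern identifiability. For a fixed network with light-tailed components, polynomials are dense in $L^2$, so sufficiently many projections come close to full efficiency. That argument gives no control as the network grows, which is the case for which projections were proposed. The degree required might increase with $J$, and the cubic polynomials alone already form a space of dimension of order $J^3$. We know of no earlier bound on the number of projections needed in large non-Gaussian networks.

This paper makes three contributions.

First, linear size suffices on multicast trees (Theorem 3.1). We assume bounded degree, log-concave delays with bounded standardized Fisher information, locally comparable scales, and a regularity condition on the scores. Then $C(\varepsilon)I$ projections have efficiency at least $1-\varepsilon$. The projections do not depend on the unknown distributions, and only a bounded number of moments of each is used. The order $I$ cannot be improved.

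Second, pairs have no such guarantee (Proposition 3.1). With unknown variances and skewnesses, and Gaussian true laws, their efficiency on a binary tree is at most a constant divided by its height.

Third, without the restrictions on the tree, no fixed power of $J$ suffices for all $\varepsilon$ (Theorem 4.2). This holds for every non-Gaussian log-concave law with finite Fisher information for location and scale. Within that class, the theorem of Chen and Cao therefore characterizes the Gaussian law. As a complement, we deduce from a recent approximation theorem [1] that $J^{O(1/\varepsilon)}$ projections suffice for any routing matrix (Theorem 4.1). This needs two-sided curvature bounds, smooth scores, and an observed fraction of information bounded away from zero.

The main step on trees shows that noisy estimates of the delays at nearby nodes say almost as much about a link as the whole of $\mathbf Y$. For discrete spins, questions of this kind are studied as robust reconstruction [11, 14, 21]. Our proof bounds the remaining error by a multiple of its decrease in one step, as in Widman's hole-filling argument [20]. The lower bound uses the rank of a matrix of partial derivatives, an idea from [15], with the derivatives expressed through score functions as in [12].

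Section 2 defines the efficiency of a design and collects tools. Section 3 treats multicast trees, Section 4 treats general networks, and Section 5 concludes.

Throughout, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2$ under the true law. For a variable $X$ with absolutely continuous density $f$, we write $\iota(X)=\int f'^2/f$. The unit vectors are $e_v$, and $\mathbf 1$ is a vector of ones.

## 2. Efficiency of one-dimensional projections

### 2.1. The efficiency of a design

Let the law of $X_i$ depend on its own finite-dimensional parameter, and be differentiable in quadratic mean at the true value. Let $\mathcal S_i$ be the span of its score functions. A direction in the parameter space has a complete-data score $H$ and an observed score $S$, given by

$$H=\sum_{i=1}^I h_i(X_i),\quad h_i\in\mathcal S_i,\qquad S=E[H\mid\mathbf Y];$$

see [17, Chapter 25]. The Fisher information of $\mathbf Y$ in this direction is $\|S\|^2$. For a closed space $\mathcal M$ of functions of $\mathbf Y$ that contains the constants, with orthogonal projection $\Pi$, define

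$$\operatorname{eff}(\mathcal M)=\inf_{S\ne0}\frac{\|\Pi S\|^2}{\|S\|^2}=1-\sup_{S\neq0}\frac{\operatorname{dist}(S,\mathcal M)^2}{\|S\|^2}. \tag{2}$$

This is the usual comparison of Godambe and Fisher information [19]. Let $\mathcal I_F$ and $\mathcal I_{\mathcal M}$ be the matrices of the quadratic forms $\|S\|^2$ and $\|\Pi S\|^2$. By the Cauchy–Schwarz inequality, a regular estimator whose influence function has components in $\mathcal M$ has limit covariance at least $\mathcal I_{\mathcal M}^{-1}$. If $\mathcal M$ is spanned by finitely many functions whose means are smooth in the parameter and determine it, the optimally weighted method of moments attains this bound [10]. For nonsingular $\mathcal I_F$, the inequality $\operatorname{eff}(\mathcal M)\ge1-\varepsilon$ means that

$$\mathcal I_{\mathcal M}^{-1}\preceq(1-\varepsilon)^{-1}\mathcal I_F^{-1}.$$

A *design* $B$ is a finite set of linear projections of $\mathbf Y$. Let $\mathcal R(B)$ be the closed span of all square-integrable functions of a single projection in $B$. It contains the influence functions of the marginal likelihood and characteristic function estimators of [6, 13], under any weighting. Our lower bounds concern $\mathcal R(B)$. Our upper bounds use only the smaller space

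$$\mathcal M_D(B)=\operatorname{span}\{(\beta^T\mathbf Y)^r:\ \beta\in B,\ 0\le r\le D\}.$$

**Lemma 2.1.** *Let $W_1,\dots,W_m$ be linear functions of $\mathbf Y$, and let $B$ consist of the at most $m^D$ sums $W_{i_1}+\dots+W_{i_D}$, with repetitions allowed. Then $\mathcal M_D(B)$ contains every polynomial of degree at most $D$ in $W_1,\dots,W_m$.*

*Proof.* By duality it suffices to show that a form of degree $r\le D$ vanishing on $\{\beta\in\mathbb N^m:\sum\beta_i=D\}$ is zero. The products $\prod_i\binom{\beta_i}{\alpha_i}$ with $\sum\alpha_i=D$ are Lagrange polynomials for these points. By a dimension count they span the polynomials of degree at most $D$ on the hyperplane $\sum\beta_i=D$. So the form vanishes on this hyperplane, and by homogeneity it vanishes everywhere. □

### 2.2. Log-concave distributions

We use three standard facts.

**(F1)** Marginals and linear images of log-concave laws are log-concave. The centered log-concave densities on $\mathbb R$ with variance in a compact subset of $(0,\infty)$ have a common exponential bound and form a compact set in $L^1$; see [16]. If the $\xi_i$ are independent and log-concave, then by [2] and tensorization,
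$$\operatorname{var}g(\xi)\le12\sum_i\operatorname{var}(\xi_i)\,E(\partial_ig)^2 .$$

**(F2)** (Brascamp and Lieb [3].) Suppose a density is proportional to $q(t)\exp(-\sum U_i(t_i))$, with $q$ log-concave and $U_i''>0$. Then $\operatorname{var}g\le E\sum_i(\partial_ig)^2/U_i''$ for bounded $C^1$ functions $g$.

**(F3)** Let $\xi_1,\dots,\xi_m$ be disjoint blocks of independent variables, and let the Fisher informations in block $i$ sum to $\iota_i<\infty$. For bounded Borel $G$ put $G_t=G(\xi_1+t_1\mathbf 1,\dots,\xi_m+t_m\mathbf 1)$. Then $t\mapsto EG_t$ is $C^1$, and
$$\sum_i(\partial_iEG_t)^2/\iota_i\le\operatorname{var}G_t .$$
This is Bessel's inequality for the location scores of the blocks.

The next lemma says that a function with a small gradient can be recovered from a noisy version of its argument. Its constant does not depend on the dimension, and it needs no lower bound on curvature.

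**Lemma 2.2.** *Let $\zeta$ have a log-concave density on $\mathbb R^m$. Let $\eta_1,\dots,\eta_k$ be real log-concave variables, independent of each other and of $\zeta$, and put $W=\zeta+\sum\eta_ia_i$ with $a_i\in\mathbb R^m$. Let $g$ be bounded and Borel, with $t\mapsto g(z+\sum t_ia_i)$ of class $C^1$ for every $z$. Then, for an absolute constant $C_0$,*

$$E\operatorname{var}(g(\zeta)\mid W)\le C_0\sum_i\operatorname{var}(\eta_i)\,E(\partial_{a_i}g(\zeta))^2 .$$

*Proof.* We may take the $\eta_i$ centered with variance one. We first add noise to create curvature. Put $\psi(x)=(1+x^2/b^2)^{1/2}$, so that $|\psi'|\le b^{-1}$ and $0<\psi''\le b^{-2}$. Let the $\xi_i$ be new independent variables with density proportional to $e^{-\psi}$. Let $e^{-U_i}$ be the density of $\eta_i'=\eta_i+\xi_i$, and write $E_t$ for expectation given $\eta_i'=t$. Differentiating gives

$$U_i''(t)=E_t\psi''(t-\eta_i)-\operatorname{var}_t\psi'(t-\eta_i).$$

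The conditional law of $\eta_i$ is log-concave. By (F1), for $b$ above an absolute constant,

$$E_t\eta_i^2\le \frac{E[\eta_i^2e^{|\eta_i|/b}]}{E[e^{-|\eta_i|/b}]}\le C_1,$$

where $C_1$ is absolute. Using (F1) again,
$$\operatorname{var}_t\psi'\le12C_1E_t(\psi'')^2\le12C_1b^{-2}E_t\psi''.$$
Fix $b$ so that also $b^2\ge24C_1$. Then $U_i''(t)\ge\frac12E_t\psi''(\xi_i)$, and Jensen's inequality yields

$$E[1/U_i''(\eta_i')]\le2E[1/\psi''(\xi_i)]=:C_0<\infty .$$

Let $W'=\zeta+\sum\eta_i'a_i$, and let $p$ be the density of $\zeta$. Given $W'=w$, the vector $\eta'$ has density proportional to $p(w-\sum t_ia_i)\exp(-\sum U_i(t_i))$. By (F2),

$$E\operatorname{var}(g(\zeta)\mid W')\le\sum_iE\left[\frac{(\partial_{a_i}g(\zeta))^2}{U_i''(\eta_i')}\right].$$

Each expectation on the right factorizes, because $\zeta$ and $\eta'$ are independent. Finally, $W'$ is $W$ plus independent noise, so replacing $W'$ by $W$ cannot increase the left side. □

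**Lemma 2.3.** *Fix $\delta,M>0$, a compact set $\mathcal V\subset(0,\infty)$, and a matrix $\Gamma$ that still has full row rank when its first column is deleted. There is an integer $D$ with the following property. Suppose $\xi$ has independent centered log-concave coordinates with variances in $\mathcal V$, and $\|h(\xi_1)\|_4\le M\|h(\xi_1)\|$. Then $E[h(\xi_1)\mid\Gamma\xi]$ is within $\delta\|h(\xi_1)\|$ of a polynomial of degree at most $D$ in $\Gamma\xi$.*

*Proof.* Truncating $h$ at $T\|h\|$ changes it by at most $M^2\|h\|/T$ in $L^2$. So it suffices to obtain an arbitrary absolute error $\delta$ for functions with $|h|\le1$.

Suppose this fails, and choose a counterexample $(\xi^{(n)},h_n)$ for each degree $n$. Along a subsequence the coordinate densities converge in $L^1$, by (F1), and $h_n\to h$ weak-$*$ in $L^\infty$. Let $\gamma$ be the first column of $\Gamma$. The densities $f_n$ of $\xi_1^{(n)}$, $k_n$ of $\Gamma\xi^{(n)}-\gamma\xi_1^{(n)}$ and $p_n$ of $\Gamma\xi^{(n)}$ then converge in $L^1$ to densities $f$, $k$ and $p$. Put

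$$q_n(w)=\int h_n(x)f_n(x)k_n(w-\gamma x)\,dx,$$

and define $q$ in the same way from the limits. Replacing $f_n,k_n$ by $f,k$ changes $q_n$ by $o(1)$ in $L^1$. After this replacement the integrals converge for almost every $w$ and are dominated by $p$. Hence $q_n\to q$ in $L^1$.

The conditional expectations $g_n=q_n/p_n$ and $g=q/p$, with $0/0=0$, are bounded by one. Moreover
$$\int|g_n-g|p_n\le\int|q_n-q|+\int|p_n-p|\to0.$$
Since $p$ has an exponential moment, some polynomial $\pi$ satisfies $\int(g-\pi)^2p<\delta^2/4$. The common tail bound gives $\int(g-\pi)^2p_n\to\int(g-\pi)^2p$. So $\pi$ is within $\delta$ of $g_n$ for large $n$, a contradiction. □

## 3. Design of 1D projections for multicast trees

### 3.1. The log-concave tree model

The source $0$ has a single child $1$, which is an internal node. Every internal node $v$ has $d_v$ children, where $2\le d_v\le\Delta$. Let $|v|$ be the depth of $v$. "Below" always means strictly below.

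Let $X_v$ be the delay on the link ending at $v$, and let $Z_v$ be the total delay from the source to $v$. Put $X_0=Z_0=0$. We observe $Y_v=Z_v$ at the leaves. Subtracting constants changes none of the spaces in Section 2, so we center the delays at their true means.

Define subtree averages by $\bar Y_v=Y_v$ at a leaf and $\bar Y_v=d_v^{-1}\sum_w\bar Y_w$ at an internal node, where $w$ runs over the children of $v$. The error $N_v=\bar Y_v-Z_v$ vanishes at the leaves and satisfies

$$N_v=d_v^{-1}\sum_{w}(X_w+N_w). \tag{3}$$

For a score $h\in\mathcal S_w$, let $\dot c_r(h)$ be the derivative of the $r$th cumulant of $X_w$ along $h$. That is, $\dot c_r(h)$ is computed by the chain rule from the moment derivatives $E[X_w^kh(X_w)]$. We assume the following.

**(C1)** Every $X_w$ has a log-concave density.

**(C2)** Every internal node $v$ has a scale $\sigma_v$ such that $\operatorname{var}N_v\le\sigma_v^2$ and, for each link $w$ incident to $v$,
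$$\operatorname{var}X_w\le\sigma_v^2,\qquad\iota(X_w)\le\kappa/\sigma_v^2 .$$

**(C3)** For every link $w$ and every $h\in\mathcal S_w$,
$$\|h\|_4\le M\|h\|,\qquad \|h\|^2\le M^2\sum_{r=2}^p\frac{\dot c_r(h)^2}{(\operatorname{var}X_w)^r}.$$

In this section, $C$ denotes constants that depend only on $\Delta,\kappa,M$ and $p$. Since $\iota(X)\operatorname{var}X\ge1$, (C2) implies $\operatorname{var}X_w\ge\sigma_v^2/\kappa$. So the squared scales of adjacent internal nodes differ by a factor of at most $\kappa$, and $\operatorname{var}N_v\ge\sigma_v^2/(\Delta\kappa)$.

**Remark.** By (3), the squared coefficients in $N_v$ of the links $m$ generations below $v$ sum to at most $2^{-m}$. Hence (C2) holds if $\iota(X_w)\operatorname{var}X_w$ is bounded, adjacent links have comparable variances, and variances grow by a factor $O(\gamma^m)$ over $m$ generations for some $\gamma<2$. Distant links may have very different scales. Gamma delays with unknown scales and unknown shapes in a compact subset of $(2,\infty)$ satisfy (C1), the Fisher information bound, and (C3) with $p=3$. The second part of (C3) excludes pure shifts, which are not identifiable in this model [6].

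### 3.2. Local contrasts

For each node $u\notin\{0,1\}$ fix a sibling $u'$ and put $\check Y_u=\bar Y_{u'}$. Put $\check Y_0=\check Y_1=0$. For a non-leaf $u$ and $b>|u|$, let $F(u,b)$ consist of the nodes below $u$ of depth $b$, together with the leaves below $u$ of smaller depth. Define

$$\zeta(u,b)=(Z_v-Z_u)_{v\in F(u,b)},\qquad W(u,b)=(\bar Y_v-\check Y_u)_{v\in F(u,b)}.$$

The second vector is an observable, noisy version of the first:

$$W(u,b)=\zeta(u,b)+\sum_{v\in F(u,b)}N_ve_v+N_u^*\mathbf 1. \tag{4}$$

Here $N_0^*=0$, $N_1^*=X_1$, and otherwise $N_u^*=X_u-X_{u'}-N_{u'}$. The noise variables in (4) are log-concave. They are independent of each other and of all links between $u$ and $F(u,b)$. For $u\ne0$ we have $\operatorname{var}N_u^*\le C\sigma_u^2$.

Fix a depth $\ell\ge1$, and let $H_\ell=\sum_{|w|=\ell}h_w(X_w)$, where the $h_w$ are centered and square-integrable. For $j\ge0$ put

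$$a=\max(\ell-1-j,0),\qquad b=\ell+j .$$

For each non-leaf $u$ of depth $a$, let $H_{\ell,u}$ be the part of $H_\ell$ coming from links below $u$, and set

$$\phi_{\ell,u}=E[H_{\ell,u}\mid\zeta(u,b)],\qquad\gamma_{\ell,u}=E[H_{\ell,u}\mid W(u,b)].$$

**Lemma 3.1.** *Under (C1) and (C2) there is $q=q(\Delta,\kappa)<1$ such that, for all $\ell$ and $j$,*

$$E\Big[\sum_u\phi_{\ell,u}\,\Big|\,\mathbf Y\Big]=E[H_\ell\mid\mathbf Y],\qquad\sum_u\|\phi_{\ell,u}-\gamma_{\ell,u}\|^2\le Cq^j\|H_\ell\|^2 .$$

*Proof.* By density we may take the $h_w$ bounded. We drop the index $\ell$ from $\phi$ and $\gamma$.

Let $\mathcal F_j$ be generated by $\mathbf Y$ and all $Z_v$ with $|v|\le a$ or $|v|\ge b$. These $\sigma$-fields decrease in $j$. Equivalently, $\mathcal F_j$ is generated by the vectors $\zeta(u,b)$ with $|u|=a$ and the delays $X_w$ with $|w|\le a$ or $|w|>b$. By independence,

$$\Phi_j:=E[H_\ell\mid\mathcal F_j]=\sum_u\phi_u .$$

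This proves the first assertion. Put $r_j=\|\Phi_j-E[H_\ell\mid\mathbf Y]\|^2$, so that $r_j-r_{j+1}=\|\Phi_j-\Phi_{j+1}\|^2$.

At step $j+1$ the conditioning vectors split into independent blocks, one for each node of depth $a$. Thus

$$\Phi_{j+1}=\sum_u\chi_u,\qquad\chi_u=E[H_{\ell,u}\mid\zeta(u,b+1)+X_u\mathbf 1].$$

The variable $\phi_u-\chi_u$ is centered and depends only on link $u$ and the links below it. Therefore

$$r_j-r_{j+1}=\sum_u\|\phi_u-\chi_u\|^2. \tag{5}$$

Fix $u$, and write $\zeta=\zeta(u,b)$ and $W=W(u,b)$. The variable $\chi_u$ is a bounded Borel function of the following quantities:

- $\zeta_v+X_u$, for the leaves $v\in F(u,b)$;
- $\zeta_v+X_u+X_w$, for the internal nodes $v\in F(u,b)$ and their children $w$.

Integrating out $X_u$ and these $X_w$ defines a bounded function $g$ with $g(\zeta)=E[\chi_u\mid\zeta]$. Since $\phi_u$ is a function of $\zeta$,

$$\|\phi_u-\chi_u\|^2=\|\phi_u-g(\zeta)\|^2+E\operatorname{var}(\chi_u\mid\zeta). \tag{6}$$

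For internal $v$, moving $\zeta$ along $e_v$ has the same effect as shifting all the child links of $v$. For $u\neq0$, moving $\zeta$ along $\mathbf 1$ has the same effect as shifting $X_u$. So (F3) and (C2) give

$$\sum_{v\text{ internal}}\sigma_v^2(\partial_{e_v}g)^2+\sigma_u^2(\partial_{\mathbf 1}g)^2\le\Delta\kappa\operatorname{var}(\chi_u\mid\zeta),$$

with the last term on the left omitted if $u=0$. These are exactly the directions in which (4) has nonzero noise. Lemma 2.2 now gives
$$E\operatorname{var}(g(\zeta)\mid W)\le CE\operatorname{var}(\chi_u\mid\zeta).$$
The independence of the noise also gives $\gamma_u=E[\phi_u\mid W]$. Together with (6), this yields

$$\|\phi_u-\gamma_u\|^2\le2\|\phi_u-g(\zeta)\|^2+2E\operatorname{var}(g(\zeta)\mid W)\le C\|\phi_u-\chi_u\|^2. \tag{7}$$

If $a\ge1$, the centered variable $\phi_u-\gamma_u$ depends only on links below the parent of $u$, so different groups of siblings are independent. If $a=0$ there is a single term. Also, $\sum\gamma_u$ is a function of $\mathbf Y$, and $E[H_\ell\mid\mathbf Y]$ is the function of $\mathbf Y$ closest to $\Phi_j$. By (5) and (7),

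$$r_j\le\Big\|\sum_u(\phi_u-\gamma_u)\Big\|^2\le\Delta\sum_u\|\phi_u-\gamma_u\|^2\le C(r_j-r_{j+1}).$$

Hence $r_{j+1}\le qr_j$ with $q=1-1/C$, and so $r_j\le q^j\|H_\ell\|^2$. The last inequality in the display then gives the second assertion. □

**Remark.** For Gaussian delays, $E[h(X_w)\mid\mathbf Y]$ is a function of the single projection selected by the correlation rule. Lemma 3.1 is the log-concave counterpart. Up to an error that decays geometrically in $j$, this conditional expectation is a function of at most $\Delta^{2j+1}$ fixed contrasts.

### 3.3. Nearly efficient projections

Definition (2) involves all directions in the parameter space, so the errors at different depths must not accumulate. Call a centered variable in $L^2$ *$L$-local at $u$* if it is a function of

- the $X_w$ with $w$ below $u$ and $|w|\le|u|+L$, and
- the $N_v$ with $v$ below $u$ and $|v|=|u|+L$.

By (3), each $N_v$ with $v$ below $u$ at a smaller depth is such a function.

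**Lemma 3.2.** *Assume (C1) and (C2), and let $L\ge1$. If $R_u$ is $L$-local at $u$ for each non-leaf $u$, then*
$$\Big\|\sum_uR_u\Big\|^2\le CL\sum_u\|R_u\|^2 .$$

*Proof.* Put $G_a=\sum_{|u|=a}R_u$. The summands are independent, so $\sum_a\|G_a\|^2=\sum_u\|R_u\|^2$.

Fix $a$ and $m\ge1$. For an internal node $v$ of depth $a+L$, let $N_v''$ be the part of $N_v$ contributed by links more than $m$ generations below $v$. At every internal node, the first generation contributes at least a fraction $1/(\Delta\kappa)$ of the variance in (3). By induction on $m$,
$$\operatorname{var}N_v''\le q_1^m\sigma_v^2,\qquad q_1=1-1/(\Delta\kappa).$$

The conditional expectation of $G_a$ given all links deeper than $a+L+m$ is a function $g(N'')$. Shifting $N_v''$ has the same effect on $G_a$ as shifting all the child links of $v$. Suppose first that $G_a$ is bounded. After averaging out the other links, (F3) gives
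$$\sum_v\sigma_v^2(\partial_vg)^2\le\Delta\kappa E[G_a^2\mid N''].$$
By (F1), $\|g(N'')\|^2\le Cq_1^m\|G_a\|^2$, and this extends to unbounded $G_a$ by density.

Since $G_{a+L+m}$ depends only on links deeper than $a+L+m$, we obtain

$$|\langle G_a,G_{a+L+m}\rangle|\le Cq_1^{m/2}\|G_a\|\,\|G_{a+L+m}\|.$$

For indices at distance at most $L$ use the Cauchy–Schwarz inequality. Summing over all pairs of indices proves the lemma. □

**Lemma 3.3.** *Under (C1)–(C3), every score satisfies $\|H\|\le C\|S\|$.*

*Proof.* We use a local form of the covariance identity for shared links [8]. For an internal node $w$ let $w_1,w_2$ be two of its children, and for a leaf let $w_1=w_2=w$. Let $v$ be the parent of $w$, and put

$$Q_1=\bar Y_{w_1}-\check Y_w,\qquad Q_2=\bar Y_{w_2}-\check Y_v .$$

The only delay that occurs in both contrasts is $X_w$, with coefficient one in each. So for $r\ge2$ the joint cumulant of $r-1$ copies of $Q_1$ and one copy of $Q_2$ equals the $r$th cumulant of $X_w$.

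This is a polynomial identity in the moments. Differentiating it along $H$ gives
$$\langle T_{w,r},H\rangle=b_{w,r}:=\dot c_r(h_w)/(\operatorname{var}X_w)^{r/2}.$$
Here $T_{w,r}$ is a centered polynomial of degree at most $r$ in $(Q_1,Q_2)/(\operatorname{var}X_w)^{1/2}$, whose coefficients are fixed polynomials in the moments of that vector. The vector is log-concave with variances at most $C$, so $\|T_{w,r}\|\le C$ for $r\le p$.

Each $T_{w,r}$ is $3$-local at the grandparent of $w$, or at the source if $w=1$. At most $C$ of them are attached to any one node. By Lemma 3.2, $T=\sum b_{w,r}T_{w,r}$ has norm at most $C|b|$. As $T$ is a function of $\mathbf Y$,
$$|b|^2=\langle T,H\rangle=\langle T,S\rangle\le C|b|\,\|S\|.$$
Finally, (C3) gives $\|H\|\le M|b|$. □

We can now define the design. Let $B(L,D)$ consist of the projections

$$\bar Y_{v_1}+\dots+\bar Y_{v_D}-D\,\check Y_u,\qquad u\text{ a non-leaf},\quad v_1,\dots,v_D\in F(u,|u|+L). \tag{8}$$

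There are at most $\Delta^{LD}I$ of them, and they involve only the topology of the tree.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are integers $L\le C\log(2/\varepsilon)$ and $D$, depending only on $\varepsilon,\Delta,\kappa,M$ and $p$, such that*

$$\operatorname{eff}\big(\mathcal M_D(B(L,D))\big)\ge1-\varepsilon$$

*for every tree model of Section 3.1 that satisfies (C1)–(C3).*

*Proof.* Let $H=\sum_\ell H_\ell$ be a complete-data score. Fix $j\ge1$ and $\delta>0$, put $L=2j+1$, and use the notation of Lemma 3.1.

We first replace each $\gamma_{\ell,u}$ by a polynomial. By (4), $W(u,b)=\Gamma\xi$, where $\xi$ lists the links between $u$ and $F(u,b)$ and the nonzero noise variables. For given $j$ and $\Delta$ there are finitely many possible matrices $\Gamma$. After division by $\sigma_u$, or by $\sigma_1$ if $u=0$, the variances of the coordinates of $\xi$ lie in a compact subset of $(0,\infty)$ that depends only on $j,\Delta,\kappa$.

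The links ending in $F(u,b)$ supply the unit vectors as columns, so $\Gamma$ has full row rank. This remains true when a link $w$ of depth $\ell$ is deleted. Indeed, if $\ell\ge2$, its column is that of its parent link minus those of its siblings. If $\ell=1$, its column is the sum of those of its children. All these links occur in $\xi$ because $j\ge1$.

Apply Lemma 2.3 to each of the at most $\Delta^{j+1}$ terms of $H_{\ell,u}$. We obtain $D=D(j,\delta,\Delta,\kappa,M)$ and centered polynomials $\pi_{\ell,u}$ in $W(u,b)$, of degree at most $D$, such that

$$\|\gamma_{\ell,u}-\pi_{\ell,u}\|\le\delta\|H_{\ell,u}\|.$$

Since $b\le|u|+L$, the vector $W(u,b)$ is a linear function of $W(u,|u|+L)$. By Lemma 2.1, $\pi=\sum_{\ell,u}\pi_{\ell,u}$ belongs to $\mathcal M_D(B(L,D))$.

Now put $R=\sum_{\ell,u}(\phi_{\ell,u}-\pi_{\ell,u})$. By Lemma 3.1, $E[R\mid\mathbf Y]=S-\pi$. A node $u\ne0$ occurs only for $\ell=|u|+j+1$, and its term is $(2j+2)$-local at its parent. The source occurs only for $\ell\le j+1$, and its terms are $(2j+2)$-local at the source. So at most $\Delta+j+1$ terms are attached to any node. Lemmas 3.2, 3.1 and 3.3, in this order, give

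$$\begin{aligned}
\|S-\pi\|^2\le\|R\|^2&\le Cj^2\sum_{\ell,u}\|\phi_{\ell,u}-\pi_{\ell,u}\|^2\\
&\le Cj^2(q^j+\delta^2)\|H\|^2\\
&\le Cj^2(q^j+\delta^2)\|S\|^2 .
\end{aligned}$$

Choose $j$ of order $\log(2/\varepsilon)$ with $Cj^2q^j\le\varepsilon/2$, and then $\delta$ with $Cj^2\delta^2\le\varepsilon/2$. The result follows from (2). □

**Remark.** For fixed $\varepsilon$, the required sample moments occupy $O(I)$ counters and can be updated in $O(I)$ operations per probe. The order $I$ for the number of projections is optimal under (C1)–(C3). To see this, take Gaussian links with unknown variances and fewer than $I$ projections. Some nonzero parameter direction leaves all the projected variances unchanged. Its score is orthogonal to $\mathcal R(B)$ and is nonzero by Lemma 3.3, so the efficiency is zero.

### 3.4. Comparison with pairwise projections

Let $B_2$ be the design of all pairs $(Y_j,Y_{j'})$, as in [13]. Consider a binary tree in which every true link law is $\mathcal N(0,1)$ and every $\mathcal S_w$ is spanned by $x^2-1$ and $x^3-3x$. These are the scores for an unknown variance and an unknown skewness. Conditions (C1)–(C3) hold with absolute constants, so Theorem 3.1 applies.

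**Proposition 3.1.** *In this model, if the deepest internal node has depth $d$, then $\operatorname{eff}(\mathcal R(B_2))\le C/d$ for an absolute constant $C$.*

*Proof.* Let $v$ be such a node, with leaves $w,w'$ as its children. Put $h(x)=x^3-3x$ and $H=h(X_v)-h(X_w)-h(X_{w'})$. Write $\partial_a$ for differentiation in $X_a$. On functions of $\mathbf Y$ we have $\partial_v=\partial_w+\partial_{w'}$.

Let $g$ be a sum of smooth compactly supported functions of pairs. Gaussian integration by parts gives

$$\langle g,H\rangle=E[(\partial_v^3-\partial_w^3-\partial_{w'}^3)g]=3E[\partial_v\partial_w\partial_{w'}g].$$

The function $\partial_w\partial_{w'}g$ depends only on $(Y_w,Y_{w'})$. So $\partial_v$ may be replaced by $\partial_a$ for any of the $d$ links $a$ between the source and $v$. Averaging over these links and integrating by parts again,

$$|\langle g,H\rangle|=\frac3d\,|E[gX_wX_{w'}Z_v]|\le\frac{3\|g\|}{\sqrt d}.$$

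Such functions $g$ are dense in $\mathcal R(B_2)$, so $\|\Pi S\|^2\le9/d$. By Lemma 3.3, $\|S\|$ is bounded below. □

The bound is $O(1/\log J)$ on balanced trees and $O(1/J)$ on the deepest binary trees. No weighting of the pairs avoids this loss.

## 4. General networks

### 4.1. A polynomial upper bound

Call a density $e^{-U}$ *1-strongly log-concave* if $U(y)-|y|^2/2$ is convex. We use the following dimension-free Jackson inequality; see Bizeul [1] and also [22, Theorem 40]. For such a law $\mu$, every $g\in H^1(\mu)$ and every $D\ge1$,

$$\inf_{\deg\pi\le D}\int(g-\pi)^2d\mu\le\frac{C_*}{D}\int|\nabla g|^2d\mu, \tag{9}$$

where $C_*$ is absolute. Only the next theorem depends on (9).

**Theorem 4.1.** *Let $A$ be any matrix. Suppose that each $X_i$, after its own rescaling, has a density $e^{-V_i}$ with $V_i\in C^2(\mathbb R)$ and $1\le V_i''\le\kappa$, and that its scores satisfy $\|h'\|\le M\|h\|$. Let $B$ consist of the at most $J^D$ sums of $D$ measurements. Then*

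$$\operatorname{dist}(S,\mathcal M_D(B))^2\le C_*\kappa M^2\|H\|^2/D .$$

*If $\|S\|^2\ge\lambda\|H\|^2$ in every direction, the efficiency is at least $1-C_*\kappa M^2/(\lambda D)$.*

*Proof.* Absorb the scales into $A$. Choose orthonormal coordinates $x=(y,z)$, with $y$ in the row space of $A$ and $z$ in its kernel. Then $y$ and $\mathbf Y$ are linear functions of each other. Put $V=\sum V_i$, and let $e^{-U}$ be the density of $y$. By (F1), applied to $e^{-V+|y|^2/2}$ as a log-concave function, $e^{-U}$ is 1-strongly log-concave. For a unit vector $e$ in the $y$-space,

$$\operatorname{var}(\partial_eV\mid y)=E[\partial_e^2V\mid y]-\partial_e^2U\le\kappa-1 .$$

First let $H$ be any smooth compactly supported function, and let $S=E[H\mid y]$. Then
$$\partial_eS=E[\partial_eH\mid y]-\operatorname{cov}(H,\partial_eV\mid y).$$
By (F2), $\operatorname{var}(H\mid y)\le E[|\nabla_zH|^2\mid y]$. The Cauchy–Schwarz inequality now gives $|\nabla S|^2\le\kappa E[|\nabla H|^2\mid y]$. By (9) and Lemma 2.1,
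$$\operatorname{dist}(S,\mathcal M_D(B))^2\le C_*\kappa E|\nabla H|^2/D.$$
This extends to all $H\in H^1$ by density. For a score, $E|\nabla H|^2\le M^2\|H\|^2$. □

### 4.2. A lower bound for non-Gaussian laws

Let $f$ be an absolutely continuous log-concave density. Put $\rho=-f'/f$ where $f>0$, and $\rho=0$ elsewhere. Assume that $\rho$ and the scale score $s(x)=x\rho(x)-1$ belong to $L^2(f)$, and write $\iota=\int\rho^2f$. Consider the star network

$$Y_j=U+X_j,\qquad j=1,\dots,J. \tag{10}$$

Each of its $J+1$ links has density $\theta^{-1}f(\cdot/\theta)$, with its own unknown $\theta$. The true scale is $\tau$ for the shared link $U$ and $\sqrt J$ for the other links.

**Theorem 4.2.** *If such an $f$ is not Gaussian, there is $\tau>0$ with the following property. For every integer $r\ge1$ there are $c_r,\varepsilon_r>0$ such that, for all sufficiently large $J$, every design $B$ of $K$ projections of dimension at most $d$ with*

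$$K\le c_r(J/d)^r$$

*satisfies $\operatorname{eff}(\mathcal R(B))\le1-\varepsilon_r$ in model (10). The design may depend on $f$ and on the true parameter.*

*Proof.* We take $H=s(U/\tau)$, and construct a test function that is correlated with $S$ but almost orthogonal to $\mathcal R(B)$. Constants may depend on $f$, $\tau$ and $r$. Write $y=\mathbf Y/\sqrt J=\xi+U\mathbf 1/\sqrt J$, where the $\xi_j$ are independent with density $f$. Put $R(y)=J^{-1/2}\sum\rho(y_j)$.

*Step 1: the limit of the score.* Define

$$F_\tau(z)=\frac{E[s(U/\tau)e^{Uz-\iota U^2/2}]}{E[e^{Uz-\iota U^2/2}]}.$$

We claim that, as $J\to\infty$,

$$S-F_\tau(\iota U+R(\xi))\to0\quad\text{in probability}. \tag{11}$$

Let $P_u$ be the law of $\xi+u\mathbf 1/\sqrt J$, and put $\ell(u,y)=\prod_jf(y_j-u/\sqrt J)/f(y_j)$. By local asymptotic normality [17, Chapter 7], for each fixed $u$,

$$\log\ell(u,y)=uR(y)-\iota u^2/2+o_{P_0}(1). \tag{12}$$

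Moreover, $P_u$ and $P_0$ are mutually contiguous, and $\ell(u,\cdot)$ is uniformly integrable under $P_0$. Hence, for each $b$,
$$E_{P_0}\big[|\ell(u,y)-e^{uR(y)-\iota u^2/2}|;\ |R(y)|\le b\big]\to0.$$
This quantity is at most $1+e^{b^2/(2\iota)}$. Integrate it against the law of $U$, with weights $1$ and $|s(u/\tau)|$. By dominated convergence and Bayes' formula, $S-F_\tau(R(y))\to0$ in $P_0$-probability. By contiguity the same holds under each $P_u$, and hence under their mixture.

For $y=\xi+u\mathbf 1/\sqrt J$ we have $\ell(u,y)\ell(-u,\xi)=1$ with probability tending to one. Applying (12) to both factors gives $R(y)=R(\xi)+\iota u+o_P(1)$. This proves (11).

*Step 2: the choice of $\tau$.* Integration by parts gives $F_\tau(z)=E_z[Uz-\iota U^2]$, where $E_z$ refers to the law of $U$ tilted by $e^{Uz-\iota U^2/2}$. By (F2) this law has variance at most $1/\iota$, so its mean is Lipschitz in $z$. Thus $F_\tau$ grows at most quadratically.

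Let $\Lambda$ be the cumulant generating function of $f$. For $t$ near zero, $F_\tau(t/\tau)\to t\Lambda'(t)$ as $\tau\to0$. If every $F_\tau$ were a polynomial, each would have degree at most two. Then $\Lambda$ would be quadratic, and $f$ would be Gaussian. So we can fix $\tau$ such that $F=F_\tau$ is not a polynomial.

The convolution $\bar F=F*\mathcal N(0,\iota)$ is real analytic. Taking Fourier transforms shows that it is not a polynomial either. Consequently

$$E|\bar F^{(r)}(\iota U)|>0\qquad\text{for every }r. \tag{13}$$

*Step 3: the test function.* The function $\rho$ is not affine on the interior of the support. Otherwise $f$ would be the exponential of a quadratic there, and continuity of $f$ would force it to be Gaussian on all of $\mathbb R$. So some mollification of $\rho$ has a nonzero second derivative at some point.

This gives a smooth density $f_1$, symmetric about a point and compactly supported in the interior of the support of $f$, with $\int\rho f_1''\ne0$. We take the mollifier to be the fourth power of a smooth function. Then
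$$\rho_1=-f_1'/f_1,\qquad\rho_2=f_1''/f_1$$
belong to $L^2(f_1)$. The functions $1,\rho_1,\rho_2$ are orthogonal in that space, the last two by symmetry.

For a small $\alpha>0$ write $f=\alpha f_1+(1-\alpha)f_2$, with $f_2$ a density. Generate each $\xi_j$ from this mixture, and let $\omega_j$ be the indicator that $f_1$ was used. Choose disjoint sets $E_1,\dots,E_r$ of $n=\lfloor J/r\rfloor$ indices each, and put

$$T_a=n^{-1/2}\sum_{j\in E_a}\omega_j\rho_2(\xi_j),\qquad\delta=\alpha r^{-1/2}\int\rho f_1''\neq0,$$

$$\Psi=\operatorname{sign}\big(\delta^r\bar F^{(r)}(\iota U)\big)\,T_1\cdots T_r .$$

The $T_a$ are independent, so $\|\Psi\|\le C$. The vector $(R(\xi),T_1,\dots,T_r)$ is independent of $U$ and has a centered Gaussian limit $(R^*,T_1^*,\dots,T_r^*)$. In this limit the $T_a^*$ are independent, $\operatorname{var}R^*=\iota$, and $\operatorname{cov}(R^*,T_a^*)=\delta$. Gaussian integration by parts gives
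$$E[F(z+R^*)T_1^*\cdots T_r^*]=\delta^r\bar F^{(r)}(z).$$

The variables $S^2\le E[H^2\mid\mathbf Y]$ are uniformly integrable, and hence so are the products $S\Psi$. By (11) and (13),

$$\langle S,\Psi\rangle\to|\delta|^rE|\bar F^{(r)}(\iota U)|=:2c>0. \tag{14}$$

*Step 4: a rank bound.* We show that

$$|\langle g,\Psi\rangle|\le C(Kd^r/n^r)^{1/2}\|g\|\qquad\text{for all }g\in\mathcal R(B). \tag{15}$$

By density we may take $g=\sum_{k\le K}g_k(B_k^Ty)$, where each $B_k$ has at most $d$ columns and each $g_k$ is smooth with compact support. Let $\mathcal G$ be generated by $U$, all the $\omega_j$, and the $\xi_j$ with $\omega_j=0$. Given $\mathcal G$, the remaining $\xi_j$ are independent with density $f_1$.

For multi-indices $\mathbf i,\mathbf j\in\prod_a\{j\in E_a:\omega_j=1\}$, define the square matrix

$$G_{\mathbf i\mathbf j}=E[\partial_{i_1}\cdots\partial_{i_r}\partial_{j_1}\cdots\partial_{j_r}g\mid\mathcal G].$$

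By the chain rule, the contribution of $g_k$ is a submatrix of $B_k^{\otimes r}G^{(k)}(B_k^{\otimes r})^T$, for a square matrix $G^{(k)}$ of order at most $d^r$. Hence $\operatorname{rank}G\le Kd^r$.

Integration by parts gives $G_{\mathbf i\mathbf j}=E[g\prod_a\psi_{i_aj_a}\mid\mathcal G]$, where $\psi_{ii}=\rho_2(\xi_i)$ and $\psi_{ij}=\rho_1(\xi_i)\rho_1(\xi_j)$ for $i\ne j$. These products have bounded conditional norms. Any two of them are equal or conditionally orthogonal, and each occurs at most $2^r$ times. By Bessel's inequality, the Frobenius norm satisfies $\|G\|_F^2\le CE[g^2\mid\mathcal G]$. Therefore

$$n^{r/2}\big|E[gT_1\cdots T_r\mid\mathcal G]\big|=|\operatorname{tr}G|\le(\operatorname{rank}G)^{1/2}\|G\|_F\le C\big(Kd^rE[g^2\mid\mathcal G]\big)^{1/2}.$$

Taking expectations proves (15).

Finally, apply (15) to the projection $\Pi S$ of $S$ onto $\mathcal R(B)$, whose norm is at most $\|H\|$. If $c_r$ is small enough, then $|\langle\Pi S,\Psi\rangle|\le c/2$. For large $J$, (14) gives $\langle S-\Pi S,\Psi\rangle\ge c/2$. So $\|S-\Pi S\|$ is bounded below, while $\|S\|\le\|H\|$ is bounded above. The result follows from (2). □

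**Corollary 4.1.** *Let $f$ be log-concave, with finite Fisher information for location and scale. Then $f$ is Gaussian if and only if, for every $\tau>0$, the networks (10) admit designs $B_J$ of polynomially many 1D-projections with $\operatorname{eff}(\mathcal R(B_J))\to1$.*

*Proof.* If $f$ is Gaussian, the conditional law of each link given $\mathbf Y$ depends only on its correlation-rule projection. So $J+1$ projections have efficiency one, as in [6]. Otherwise, given a bound $K\le J^m$, apply Theorem 4.2 with $d=1$ and $r>m$. □

## 5. Conclusion and future work

On multicast trees satisfying (C1)–(C3), a bounded number of fixed 1D-projections per link retains any prescribed fraction less than one of the Fisher information. All pairs of measurements together may retain a vanishing fraction. On heterogeneous stars, no polynomial number of projections approaches full efficiency for a regular non-Gaussian log-concave law.

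The results have several limits. The degree $D$ in Theorem 3.1 comes from a compactness argument, so we have no explicit value for the constant in front of $I$. The efficiencies refer to the large-sample limit on each network, and the sample size needed to approach that limit is not studied. Conditions (C1) and (C2) exclude exponential delays and delays with an atom at zero, including the M/M/1 laws simulated in [6]. Whether linear size suffices for those laws remains open, as does the exact growth of the exponent of $J$ between Theorems 4.1 and 4.2.
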